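# On Node-Private Spectral Approximation of Kernel Graphs and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral approximation of the similarity graph of a data set when every data point, together with all of its edges, must be protected. For the heat kernel and many other kernels, we give a polynomial-time differentially private algorithm that publishes a sparse graph on synthetic vertices and a rule for attaching any point to it. The release approximates the regularized Laplacian $L+w\mathbb I$ and its inverse within a factor $1\pm\varepsilon$. The additive term $w$ is polylogarithmic in the number of points and independent of their dimension, and no assumption is made on the data. A single release yields the whole normalized spectrum, Laplacian eigenmaps, effective resistances and semi-supervised predictors. We also show that $w$ must be at least logarithmic, and that a hard cutoff in the kernel can force $w=\widetilde\Omega(\sqrt n)$.

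## 1 Introduction

Many methods of data analysis begin by turning $n$ data points into a graph. Two points are joined by an edge whose weight is their similarity, most often the heat kernel $e^{-\|x-y\|^2/t}$, and the rest of the method works with the Laplacian $L$ of this graph. Laplacian eigenmaps [5], spectral clustering and label propagation all have this form. When the points describe people, the results can disclose information about them.

Arora and Upadhyay [3] asked for one private representation of a graph from which many such tasks can be solved. They gave a private spectral sparsifier with additive error $\widetilde O(\sqrt n)$ and applied it to the Laplacian eigenmap of a heat-kernel graph. Their guarantee is *edge-level*: it hides a unit change in the weight of one edge. In a similarity graph, however, a person owns a point, and moving that point changes $n-1$ edges. Protecting the person requires *node-level* privacy. Applying group privacy to an edge-level algorithm gives an additive error of order $n$ or more, which the empty graph already achieves.

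Node-level privacy is set aside in [3, footnote 2] as incompatible with spectral approximation. This is correct for any output whose vertices are the individuals. We ask whether some other node-private representation can support spectral tasks almost as well as the graph itself. Our contributions are the following.

1. We formulate node-private spectral approximation. The output is a graph on synthetic *landmarks* and a public rule that attaches any point to them.

2. We give a polynomial-time algorithm with multiplicative error $1\pm\varepsilon$ and **polylogarithmic additive error, for arbitrary data in arbitrary dimension** (Theorem 3).

3. From one release we obtain all eigenvalues of the regularized normalized Laplacian, near-optimal eigenmaps with no eigengap assumption, effective resistances, and semi-supervised predictors (Section 4).

4. We show that the additive error is optimal up to polylogarithmic factors for constant $\varepsilon$, and that some assumption on the kernel is necessary (Section 5).

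The closest works are [3] and its successors, all of which are edge-level. Fan et al. [12] obtain spectral error $\widetilde O((nd_{\max})^{1/4})$, with refinements, for unweighted graphs of maximum degree $d_{\max}$. For cuts, Aamand et al. [1], Fan et al. [12], Eliáš et al. [11], and Liu and Meng [19] reduced the additive error to the optimal $O(n\log n)$.

With whole points protected, the degrees of a kernel graph can be estimated by private kernel density estimation [14, 27], which we use as one step. Earlier work on private manifold learning treats low-dimensional data [9] or supervised embeddings [26], and node-private spectral clustering has been studied for stochastic block models [21]. We know of no earlier worst-case multiplicative approximation of a kernel Laplacian at the node level.

## 2 Preliminaries and Notations

A data set is a tuple $X=(x_1,\dots,x_n)\in\mathcal X^n$ with $n\ge2$. Two data sets are *neighbors* if they differ in one entry. An algorithm $\mathcal M$ is $(\alpha,\beta)$-*differentially private* if $\Pr[\mathcal M(X)\in E]\le e^\alpha\Pr[\mathcal M(X')\in E]+\beta$ for all neighbors $X,X'$ and all events $E$.

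**Definition 1** (Admissible kernel). A function $k:\mathcal X\times\mathcal X\to[0,1]$ is *admissible* if it has both of the following representations.

1. $k(x,y)=\int_\Omega\psi_x(z)\psi_y(z)\,\nu(dz)$, where $\nu$ is $\sigma$-finite, $\psi_x\ge0$ and $\int\psi_x^2\,d\nu=1$. We can efficiently evaluate $\psi_x(z)$ and sample from $\psi_x^2\nu$.
2. $k(x,y)=\mathsf E\langle\Phi(x),\Phi(y)\rangle$ for a random map $\Phi$ into a Euclidean unit sphere that we can efficiently sample and evaluate.

The heat kernel on $\mathbb R^d$ is admissible. Take $\psi_x^2$ to be the density of $\mathcal N(x,\frac t8\mathbb I)$, and $\Phi(x)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$ with $\omega\sim\mathcal N(0,\frac2t\mathbb I)$ [22]. Mixtures of admissible kernels are admissible when the mixing distribution can be sampled. This covers $e^{-\|x-y\|}$, $(1+\|x-y\|^2)^{-1}$ and the Matérn kernels. Cosine similarity of nonnegative vectors is also admissible.

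The *kernel graph* of $X$ has adjacency matrix $W_{ij}=k(x_i,x_j)$, including the diagonal. Its degree matrix is $D=\operatorname{diag}(W\mathbf 1)$ and its Laplacian is $L=D-W$.

**Notations.** Put $L_w=L+w\mathbb I$ and $D_w=D+w\mathbb I$. We write $P\approx_\varepsilon Q$ for $e^{-\varepsilon}Q\preceq P\preceq e^\varepsilon Q$, and $\pm P\preceq Q$ for $-Q\preceq P\preceq Q$. The principal submatrix of $F$ on a set $U$ is $F[U]$. A *grounded graph* $\mathcal H$ on $Z$ is a weighted graph on $Z\cup\{o\}$, and $L_{\mathcal H}$ is its Laplacian with the row and column of the ground vertex $o$ deleted. Throughout, $\varepsilon,\alpha,\beta\in(0,\frac12]$ and $\ell=\ln(n/\beta)$. Running times assume real arithmetic and exact sampling from standard distributions.

## 3 Node-Private Spectral Approximation

A matrix that approximates $L_w$ with $w\ll n$ reveals whether $x_1$ is isolated, so it cannot be published. What can be published is a representation in which the row belonging to each individual is computed from public information and that individual's own point.

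**Definition 2** (Landmark release). A *release* consists of:

- a finite set $Z$, a grounded graph $\mathcal H$ on $Z$, and a positive diagonal matrix $\widetilde D_Z$;
- efficiently computable maps $a:\mathcal X\to\mathbb R^Z_{\ge0}$ and $\Delta:\mathcal X\to\mathbb R_{>0}$.

For a data set $X$, let $A$ be the matrix with rows $a(x_i)$. Let $\widetilde D=\operatorname{diag}(\Delta(x_i))$ and $D_Z=\operatorname{diag}(A^\top\mathbf 1)$. The release is $(\varepsilon,w)$-*accurate* for $X$ if:

1. **(Degrees)** $\widetilde D\approx_\varepsilon D_w$ and $\widetilde D_Z\approx_\varepsilon D_Z$.
2. **(Data side)** $\widetilde D-AD_Z^{-1}A^\top\approx_\varepsilon L_w$.
3. **(Landmark side)** $L_{\mathcal H}\approx_\varepsilon D_Z-A^\top\widetilde D^{-1}A$.

The matrix $A$ describes a bipartite network between points and landmarks. Eliminating the landmarks gives the input graph, and eliminating the points gives the published graph. The term $w\mathbb I$ plays the role of the complete graph of edge weight $w/n$ that is overlaid in [3]. Such bipartite representations are known, without privacy, as anchor graphs [20]. Letting individuals combine a public output with their own data is the billboard model of [17].

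Existing techniques meet two obstacles. Perturbing the covariance matrix of random features, as in [10], gives a spectral error that grows with the square root of the number of features. Edge-private algorithms cannot be applied to the landmark graph either, because one point may change its total edge weight by an amount polynomial in $n$.

### 3.1 A High-level Overview of the Algorithm

**Choosing landmarks privately.** Take a Poisson process of pairs $h=(z,\tau)\in\Omega\times(0,\infty)$ with intensity $\nu(dz)\,2\tau\,d\tau$, and define

$$\varphi_x(h)=\min\{1,\psi_x(z)/\tau\},\qquad S_h=\sum_i\varphi_{x_i}(h),\qquad T_h=\sum_{i:\ \psi_{x_i}(z)\le\tau}\varphi_{x_i}(h).\tag{1}$$

The process does not depend on the data. On the pairs that matter, the vector $\varphi_x$ has Euclidean norm $O(\sqrt\ell)$ in every dimension. We can therefore use noisy counts to select pairs whose total $S_h$ is about a polylogarithmic value $B$. We keep such a pair with probability proportional to $T_h=-\tau\,\partial S_h/\partial\tau$, so that the contributions of all scales $\tau$ integrate to one. The random scaling resembles precision sampling [2], and the selection follows thresholded histograms [18].

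Clipping in (1) loses some edges. We show that they can be replaced by a diagonal term, which we recover from a private density estimate.

**Learning the landmark graph.** We access the landmark graph only through noisy sums at its vertices. A noisy power method [15], modified to discard large coordinates, either certifies a hypothesis on most vertices or supplies a multiplicative-weights update [16]. This lets us approximate well-connected clusters, remove them, and repeat. The outer loop follows Spielman and Teng [24]. Private expander decompositions appear in [1, 12], and repeated removal of a constant fraction of the weight appears in [13, 11].

The loop stalls when the remaining degrees fall below the noise. These light edges cannot be dropped, since they may be the only links between two large groups of points. We therefore first group the landmarks into *homes*. A home $C$ accumulates noise of order $\sqrt{|C|}$. The kernel structure forces its connection to the ground to be of order $\sqrt{|C|}$ too, with a much larger coefficient. Hence light edges can be moved from a landmark to its home, and then to the ground, at a small spectral cost.

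---

**Algorithm 1** PRIVATE-LANDMARKS$(X,\varepsilon,(\alpha,\beta))$

**Input:** A data set $X$, an admissible kernel, and parameters $\varepsilon,\alpha,\beta$.
**Output:** A release.

1. **Initialize.** With sufficiently large constants, chosen in this order, set
$$R=\Theta(\sqrt\ell),\quad\sigma=\Theta\Big(\frac{\ell^{10}}{\alpha\varepsilon}\Big),\quad B=\Theta\Big(\frac{\sigma\ell^{11}}{\varepsilon^3}\Big),\quad w=\Theta\Big(\frac{B\ell}{\varepsilon^2}\Big).$$
For $S\in[B/2,3B]$ let $p(S)=\Pr[\mathcal N(S,\sigma^2)\in[B,2B]]$, and let $p(S)=0$ otherwise. Set $c_0=\int p(S)\,dS/S$ and $b=2B/c_0$.

2. **Select landmarks.** For every point $h$ of the Poisson process with $S_h\in[B/2,3B]$, independently draw $\widehat S_h\sim\mathcal N(S_h,\sigma^2)$ and $\widehat T_h\sim\mathcal N(T_h,\sigma^2)$. If $\widehat S_h\in[B,2B]$, put $h$ in the unordered set $Z$ with probability $\widehat T_h/(4B)$, truncated to $[0,1]$.

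3. **Attach.** Define $a(x)=b\,(\varphi_x(h))_{h\in Z}$ if $\sum_{h\in Z}\varphi_x(h)^2\le R^2$, and $a(x)=0$ otherwise.

4. **Estimate degrees.** Let $\bar\Phi$ be the concatenation of $\Theta(n^2\ell)$ independent copies of $\Phi$, scaled to unit norm. Publish $\bar\Phi$ and $v=\sum_i\bar\Phi(x_i)+\mathcal N(0,\sigma^2\mathbb I)$. Define
$$\Delta(x)=\max\{\langle\bar\Phi(x),v\rangle+w,\ \|a(x)\|_1+b\}.$$

5. **Learn** $\mathcal H$ and $\widetilde D_Z$ by the procedure of Lemma 14.

6. **Output** $(Z,\mathcal H,\widetilde D_Z,a,\Delta)$.

---

### 3.2 Main Result

**Theorem 3** (Node-private spectral approximation). *For every admissible kernel there is an $(\alpha,\beta)$-differentially private algorithm, running in expected polynomial time, with the following guarantee. For every data set of $n$ points, with probability at least $1-\beta$, its release is $(\varepsilon,w)$-accurate with*

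$$w=O\left(\frac{\log^{22}(n/\beta)}{\alpha\,\varepsilon^6}\right).$$

*Moreover, $|Z|=O(n^2\ell)$ and $\mathcal H$ has $O(|Z|/\varepsilon^2)$ edges. The hidden constants are absolute.*

**Proof Sketch of Theorem 3.** Lemma 11 proves the data-side guarantee by computing the mean of the network and applying matrix concentration. Lemma 12 finds and approximates clusters, Lemma 13 builds the homes, and Lemma 14 combines them to prove the landmark-side guarantee. Every use of the data is, up to a negligible event, a Gaussian mechanism of sensitivity $O(R)$. This gives privacy (Lemma 15). Full proofs are in Appendix B.

## 4 Applications of Theorem 3

Fix an $(\varepsilon,w)$-accurate release and put $\pi(x)=a(x)/\Delta(x)$. Every function and number constructed below from the release is private by post-processing. The value of a function at $x_i$ is computed by the owner of $x_i$ and is not published. Proofs are in Appendix C.

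| Work | Graphs | Protects | Preserves | Additive error |
|---|---|---|---|---|
| [3] | all | one edge | Laplacian | $\widetilde O(\sqrt n)$ |
| [12] | degree at most $d_{\max}$ | one edge | Laplacian | $\widetilde O((nd_{\max})^{1/4})$ |
| [19] | all | one edge | cuts | $O(n\log n)$ per cut |
| Theorem 3 | kernel graphs | one node | Laplacian, as in Definition 2 | $\operatorname{polylog}n$ |

Table 1: Polynomial-time guarantees for constant $\varepsilon,\alpha$ and $\beta=n^{-\Theta(1)}$.

**Effective resistances and sparsification.** An entry of $L_w^{-1}$ depends on the entire data set. The release lets us replace it by a function of two points.

**Theorem 4** (Inverse Laplacian). *Let $\widetilde G_{ij}=\mathbf 1[i=j]/\Delta(x_i)+\pi(x_i)^\top L_{\mathcal H}^{-1}\pi(x_j)$. Then $\widetilde G\approx_{2\varepsilon}L_w^{-1}$. In particular, for $i\ne j$ the function*

$$\widetilde\rho(x,y)=\frac1{\Delta(x)}+\frac1{\Delta(y)}+\big\|L_{\mathcal H}^{-1/2}(\pi(x)-\pi(y))\big\|_2^2$$

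*at $(x_i,x_j)$ is within a factor $e^{\pm2\varepsilon}$ of the regularized effective resistance $(e_i-e_j)^\top L_w^{-1}(e_i-e_j)$.*

This gives a node-private rule for the importance sampling of [23, 3]. Keep each pair with probability $\min\{1,\Theta(\ell\varepsilon^{-2})\,k(x_i,x_j)\widetilde\rho(x_i,x_j)\}$ and reweight it. By matrix Bernstein and $\operatorname{Tr}(LL_w^{-1})\le n$, with high probability the resulting subgraph has $O(n\ell/\varepsilon^2)$ edges and its Laplacian $L'$ satisfies $L'+w\mathbb I\approx_\varepsilon L_w$.

**Learning Laplacian eigenmaps.** Let $\lambda_1\le\dots\le\lambda_n\le1$ be the eigenvalues of $L_wf=\lambda D_wf$. These form the spectrum of the regularized normalized Laplacian used in spectral clustering [8]. Following [5], the $r$-dimensional eigenmap is spanned by the first $r$ eigenvectors. It minimizes

$$\operatorname{cost}(\mathcal F)=\sum_{j\le r}u_j^\top L_wu_j$$

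over $r$-dimensional subspaces $\mathcal F\subseteq\mathbb R^n$, where $u_1,\dots,u_r$ is a $D_w$-orthonormal basis of $\mathcal F$. The minimum is $\lambda_1+\dots+\lambda_r$.

**Theorem 5** (Spectrum and eigenmaps). *Let $(\widetilde\lambda_j,g_j)$ be the eigenpairs of $L_{\mathcal H}g=\lambda\widetilde D_Zg$ in increasing order, and put $\widetilde\lambda_j=1$ for $j>|Z|$. Define $f_j(x)=\langle\pi(x),g_j\rangle$.*

1. *For every $j\le n$, $\min\{\widetilde\lambda_j,1\}$ is within a factor $e^{\pm4\varepsilon}$ of $\lambda_j$.*
2. *For every $r$ with $\lambda_r<e^{-6\varepsilon}$, the restrictions of $f_1,\dots,f_r$ to the data span an $r$-dimensional space of cost at most $e^{8\varepsilon}(\lambda_1+\dots+\lambda_r)$.*

Regularization raises each normalized eigenvalue by at most $w/\min_iD_{ii}$. It is therefore negligible for all eigenvalues well above $\operatorname{polylog}(n)/\min_iD_{ii}$, when $\varepsilon$ and $\alpha$ are constant.

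**Semi-supervised learning.** Suppose the points indexed by a set $I$ are public and labeled, while the others are private and unlabeled.

**Theorem 6** (Laplacian regularization). *Let $\operatorname{loss}:\mathbb R^I\to\mathbb R_{\ge0}$ be convex, and let $y\in\mathbb R^I$ minimize $y^\top\widetilde G[I]y+\operatorname{loss}(\widetilde G[I]y)$. Then the predictions $f_j=\sum_{i\in I}\widetilde G_{ji}y_i$ minimize $f^\top L_wf+\operatorname{loss}(f|_I)$ within a factor $e^{4\varepsilon}$.*

## 5 Lower Bounds

The graph in [3] also deletes pairs at distance greater than a cutoff $\rho$. If $\rho^2\ge t\ln n$, the deletion changes $L$ and $D$ by at most $2\mathbb I$, so Theorem 3 still applies. A smaller cutoff can change the answer.

**Theorem 7.** *Suppose an $(\alpha,\beta)$-differentially private algorithm is $(\varepsilon,w)$-accurate with probability at least $1-\beta$ on every data set of $n$ points.*

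1. *For the heat kernel in any dimension, $4\varepsilon w+6\ge\min\{n,\ \alpha^{-1}\ln(\alpha/(4\beta))\}$.*
2. *For the kernel $e^{-\|x-y\|^2}\mathbf 1[\|x-y\|\le1]$ on $\mathbb R^n$, with $\varepsilon\le1/40$ and $\beta\le n^{-2}$, we have $w=\widetilde\Omega(\sqrt n)$.*

## 6 Discussion

For the standard similarity graphs, protecting whole data points costs only a polylogarithmic regularization of the Laplacian. The dimension of the data affects the running time but not the accuracy.

We have not optimized the powers of $\ell$ and $1/\varepsilon$, and they are too large for practical use. The graph $\mathcal H$ is sparse relative to its own vertex set, but we do not know whether a release of total size $\widetilde O(n)$ is possible. Nearest-neighbor graphs are not covered, since their weights do not come from a fixed kernel.

---

# Supplementary Material

## A Notation and Preliminaries

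We prove accuracy with $O(\varepsilon)$ in place of $\varepsilon$, for $\varepsilon$ below an absolute constant. Rescaling then gives Theorem 3.

If $w\ge n/\varepsilon$, the *empty release*, with $Z=\emptyset$ and $\Delta\equiv w$, is accurate because $L\preceq D\preceq n\mathbb I$. We may therefore assume $w<n/\varepsilon$. Then $1/\alpha$, $1/\varepsilon$, $B$ and $w$ are all at most $n^2$.

An event holds *with high probability* if it fails with probability $e^{-\Omega(\ell)}$, where the exponent can be made any desired multiple of $\ell$ by adjusting constants. All union bounds below are over $e^{O(\ell)}$ events.

**Fact 8** (Gaussian mechanism [6]). *Releasing $q$ adaptively chosen vectors, each of Euclidean sensitivity at most $s$, with independent noise $\mathcal N(0,\sigma^2\mathbb I)$ is $(\alpha,\beta)$-differentially private when $\sigma$ exceeds a sufficiently large constant times $s\sqrt{q\ln(1/\beta)}/\alpha$.*

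**Fact 9** (Poisson sums). *Let $Y=\sum_hY_h$ be a sum over a Poisson process of finite intensity, where $Y_h$ is an $n\times n$ positive semidefinite matrix of norm at most $b$.*

1. *If $w$ exceeds a sufficiently large constant times $b\ell/\varepsilon^2$, then with high probability $\pm(Y-\mathsf EY)\preceq\varepsilon(\mathsf EY+w\mathbb I)$.*
2. *For scalars $Y_h\in[0,b]$, with high probability $|Y-\mathsf EY|=O\big(\sqrt{\ell\,\mathsf E\sum_hY_h^2}+b\ell\big)$.*

Both parts are Bernstein's inequality [25], applied to binomial approximations of the process. For the first part, conjugate by $(\mathsf EY+w\mathbb I)^{-1/2}$. The norm and variance parameters are then $O(b/w)$.

## B Missing Proofs of Section 3

### B.1 Utility of the Landmarks

**Lemma 10.** *Fix a data set and any $x\in\mathcal X$. The region $\{h:S_h\ge1\}$ has intensity at most $n^2$, and the integral of $\varphi_x^2$ over it is at most $2+2\ln n$. With high probability it contains $O(n^2\ell)$ points of the process, and the sum of $\varphi_x^2$ over them is at most $R^2$.*

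*Proof.* In this region $\tau^2\le(\sum_i\psi_{x_i}(z))^2\le n\sum_i\psi_{x_i}(z)^2$. Integrating gives the first claim.

For $0<s\le1$, the set $\{\varphi_x\ge s\}$ has intensity $\int(\psi_x/s)^2d\nu=s^{-2}$. Hence the integral of $\varphi_x^2$ over $\{\varphi_x\ge1/n\}$ is

$$\int_0^12s\min\{n^2,s^{-2}\}\,ds=1+2\ln n.$$

The rest of the region contributes at most $n^2\cdot n^{-2}=1$. Fact 9 gives the last two claims. $\square$

In particular, with high probability Step 3 sets no $a(x_i)$ to zero.

**Lemma 11.** *With high probability, $\widetilde D\approx_{O(\varepsilon)}D_w$ and $\widetilde D-AD_Z^{-1}A^\top\approx_{O(\varepsilon)}L_w$.*

*Proof.* Since $p\ge0.4$ on $[B,2B]$, we have $c_0\in[\frac14,2]$ and $b\in[B,8B]$. Let $\varphi(h)=(\varphi_{x_i}(h))_{i\le n}$ and

$$\widehat W=b\sum_{h\in Z}\varphi(h)\varphi(h)^\top/S_h.$$

With high probability $\widehat W=AD_Z^{-1}A^\top$.

For fixed $z$, write $\psi_i=\psi_{x_i}(z)$ and $\psi^\tau_i=\min\{\psi_i,\tau\}$. Regard $S$, $T$ and $N=|\{i:\psi_i>\tau\}|$ as functions of $\tau$. Then

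$$S=T+N,\qquad\sum_i\psi_i^\tau=\tau S,\qquad dS/d\tau=-T/\tau\quad\text{almost everywhere}.$$

Let $r(T)$ be the mean of an $\mathcal N(T,\sigma^2)$ variable clipped to $[0,4B]$. The set $Z$ is a Poisson process, obtained by thinning with probability $p(S)r(T)/(4B)$. Therefore

$$\overline W:=\mathsf E\widehat W=\iint\frac{p(S)\,r(T)}{c_0S\tau}\,\psi^\tau(\psi^\tau)^\top\,d\tau\,\nu(dz).$$

Write $\overline W=W_0+W_1$, where $W_0$ has $T$ in place of $r(T)$. For $f\in\mathbb R^n$ put

$$\mathcal E_z=\tfrac12\sum_{i,j}\psi_i\psi_j(f_i-f_j)^2,\qquad\mathcal V_z=\sum_i\psi_i^2f_i^2.$$

Their integrals over $z$ are $f^\top Lf$ and $\|f\|_2^2$.

*Step 1: the main term.* The measure $\frac{p(S)T}{c_0S\tau}d\tau=\frac{p(S)}{c_0S}|dS|$ has mass at most one. Its mass is exactly one if $S(0^+)\ge3B$. Place any missing mass at $\tau=0$, where $\psi^\tau=0$. The contribution of $z$ to $W_0$ is then an average of $\psi^\tau(\psi^\tau)^\top$ over values of $\tau$ with $S(\tau^+)\le3B$.

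Fix such a $\tau$. If $\psi_i>\tau$, monotonicity of $S$ gives

$$\sum_{j:\ \psi_j\le\psi_i}\psi_j\le\psi_iS(\psi_i)\le3B\psi_i.$$

The difference $\psi_i\psi_j-\psi_i^\tau\psi_j^\tau$ lies in $[0,\psi_i\psi_j]$ and vanishes unless $\max\{\psi_i,\psi_j\}>\tau$. Using $|f_if_j|\le\frac2\varepsilon f_i^2+\frac\varepsilon4(f_i-f_j)^2$, we get

$$\big|\langle\psi,f\rangle^2-\langle\psi^\tau,f\rangle^2\big|\le2\sum_{i:\,\psi_i>\tau}\ \sum_{j:\,\psi_j\le\psi_i}\psi_i\psi_j|f_if_j|\le\varepsilon\mathcal E_z+\frac{12B}\varepsilon\mathcal V_z.$$

Thus $\pm(W-W_0)\preceq O(\varepsilon)L_w$. Also $0\le W_0\le W$ entrywise.

*Step 2: the bias.* Whenever $p(S)>0$,

$$|r(T)-T|\le T/n+4\sigma N/B.\tag{2}$$

Indeed, if $T\ge B/4$, the left side is at most $\sigma e^{-B^2/(32\sigma^2)}\le T/n$. If $T<B/4$, it is at most $\sigma$, and $N=S-T\ge B/4$.

Let $\Gamma$ be the diagonal matrix with entries

$$\Gamma_{jj}=\frac1{c_0}\iint p(S)\,|r(T)-T|\,\psi_j^\tau\,d\tau\,\nu(dz).$$

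These bound the absolute row sums of $W_1$, so $\pm W_1\preceq\Gamma$. The first term of (2) contributes $(W_0\mathbf 1)_j/n\le1$ to $\Gamma_{jj}$. For the second term, use $f_j^2\le2(f_i-f_j)^2+2f_i^2$:

$$\begin{aligned}\sum_jf_j^2\int_{S\le3B}N\psi_j^\tau\,d\tau&=\sum_{i,j}f_j^2\int_{\tau<\psi_i,\ S\le3B}\psi_j^\tau\,d\tau\\&\le4\mathcal E_z+2\sum_if_i^2\int_0^{\psi_i}3B\tau\,d\tau=4\mathcal E_z+3B\mathcal V_z.\end{aligned}$$

It follows that

$$\Gamma\preceq\mathbb I+\frac{16\sigma}B(4L+3B\mathbb I)\preceq O(\varepsilon)L_w.\tag{3}$$

*Step 3: concentration.* The Laplacian of $\widehat W$ is a Poisson sum of the matrices $b\big(\operatorname{diag}\varphi(h)-\varphi(h)\varphi(h)^\top/S_h\big)$. These are positive semidefinite with norm at most $b$. The mean of the sum is the Laplacian of $\overline W$, which is at most $L+2\Gamma$. By Fact 9, the two Laplacians differ by at most $O(\varepsilon)L_w$.

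The degree $(\widehat W\mathbf 1)_i=b\sum_{h\in Z}\varphi_{x_i}(h)$ is within $O(b\ell)\le\varepsilon w$ of its mean, by Lemma 10 and Fact 9. Hence $\pm(\widehat W-\overline W)\preceq O(\varepsilon)L_w$. Together with Steps 1 and 2, this gives

$$\pm(\widehat W-W)\preceq O(\varepsilon)L_w.\tag{4}$$

*Step 4: the diagonal.* By Hoeffding's inequality, $\langle\bar\Phi(x_i),\bar\Phi(x_j)\rangle$ is within $1/n$ of $W_{ij}$ for all $i,j$. So $\langle\bar\Phi(x_i),v\rangle$ is within $1+O(\sigma\sqrt\ell)\le\varepsilon w$ of $D_{ii}$. Also $\|a(x_i)\|_1=(\widehat W\mathbf 1)_i\le D_{ii}+\Gamma_{ii}+\varepsilon w$ and $b\le w$. Therefore

$$-\varepsilon w\mathbb I\preceq\widetilde D-D_w\preceq\varepsilon w\mathbb I+\Gamma.\tag{5}$$

The diagonal entries of (3) give $\Gamma\preceq O(\varepsilon)D_w$, so (5) proves the first claim. Since $L_w=D_w-W$, the second follows from (3), (4) and (5). $\square$

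### B.2 Finding and Approximating Clusters

This subsection concerns an arbitrary graph. Let $V$ be a finite set with known weights $\mu_u>0$, and put

$$\Lambda=\operatorname{diag}(\mu),\qquad\operatorname{vol}(C)=\sum_{u\in C}\mu_u,\qquad\operatorname{Var}_C(g)=\min_{y\in\mathbb R}\sum_{u\in C}\mu_u(g_u-y)^2.$$

Let $F$ be an unknown symmetric nonnegative matrix with $F\mathbf 1\le\mu$, and let $L_F(g)=\frac12\sum_{u,v}F_{uv}(g_u-g_v)^2$. A *probe* specifies $\xi\in[-1,1]^{V\times V}$. It returns $\sum_vF_{uv}\xi_{uv}+\mathcal N(0,\sigma_u^2)$ for every $u$. The noises are independent, and $\sigma_u$ does not depend on the probe.

**Lemma 12.** *Suppose $\operatorname{vol}(V)/\min_u\mu_u$ and $1/\gamma$ are at most $e^{O(\ell)}$. Suppose also that $\gamma\le c\ell^{-4}$ and $\sigma_u\le c\gamma\mu_u/\ell$ for a sufficiently small constant $c$. With $O(\ell^9/\gamma^2)$ probes and polynomial time, we can find disjoint clusters $C\subseteq V$ and quadratic forms $\widetilde L_C$ such that, with high probability, for all $g$:*

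1. *$\sum_C\operatorname{Var}_C(g)\le K\,L_F(g)$, where $K=O(\ell^3)$.*
2. *$|\widetilde L_C(g)-L_{F[C]}(g)|\le2\gamma\operatorname{Var}_C(g)$ for every cluster $C$.*
3. *The unclustered vertices have volume at most $\operatorname{vol}(V)/100$. The sum of $F_{uv}$ over ordered pairs not in a common cluster is also at most $\operatorname{vol}(V)/100$.*

*Proof.* Add loops so that $F\mathbf 1=\mu$. This changes no Laplacian. A probe of the new matrix equals $\mu_u\xi_{uu}+\sum_vF_{uv}(\xi_{uv}-\xi_{uu})$ in terms of the old one, so it can be simulated with twice the noise. With high probability, every noise at $u$ is $O(c\gamma\mu_u/\sqrt\ell)$, and in particular at most $\gamma\mu_u$.

Let $c_1=10^{-3}$. Inner products and norms in this proof are weighted by $\mu$.

*Step 1: a spectral approximation on most vertices.* We find a symmetric nonnegative matrix $Q$ with total weight $\operatorname{vol}(V)$, and a set $U$, such that

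$$\operatorname{vol}(V\setminus U)\le c_1\operatorname{vol}(V),\qquad\pm(F-Q)[U]\preceq\gamma\Lambda[U].\tag{6}$$

Start with a constant matrix $Q$ and apply the following test. Let $\mathcal B=\frac2\gamma\Lambda^{-1}(F-Q)$, which is self-adjoint. Let $j_0$ be a large multiple of $\ell$, and let $\theta$ be a small multiple of $\ell^{-1/2}$. We construct sets $V=U_0\supseteq U_1\supseteq\dots\supseteq U_{j_0}$, with coordinate projections $\Pi_j$.

A *run of length $j$* draws $z_0\sim\mathcal N(0,\theta^2\mathbb I)$. It computes $y_i=\mathcal Bz_{i-1}+\text{noise}$ for $i\le j$, using one probe each time, and sets $z_i=\Pi_iy_i$ for $i<j$. Given $U_0,\dots,U_{j-1}$, make $j_0$ fresh runs of length $j$ and put

$$U_j=\{u\in U_{j-1}:\ |y_j(u)|\le\theta\text{ in all of these runs}\}.$$

For the analysis, first allow probes with unbounded entries. Given the earlier sets, $y_j(u)$ is a centered Gaussian. If its standard deviation exceeds $\theta$, then $u$ survives with probability at most $0.7^{j_0}$. So with high probability every coordinate of every $z_j$ has standard deviation at most $\theta$. All vectors $z_j$ in all runs then lie in $[-1,1]^V$ with high probability, and the probes are legal. For small $c$, the noise added to each coordinate of each $y_j$ is at most $\theta/2$.

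We claim that $U=U_{j_0}$ satisfies the second part of (6). Let $\mathcal G=\Pi_{j_0}\mathcal B\,\Pi_{j_0-1}\cdots\Pi_1\mathcal B\,\Pi_0$. In a hypothetical further run, $z_{j_0}=\Pi_{j_0}y_{j_0}$ equals $\mathcal Gz_0$ plus independent centered noise. Hence

$$\theta^2\min_u\mu_u\,\|\mathcal G\|^2\le\mathsf E\|z_{j_0}\|^2\le\theta^2\operatorname{vol}(V),$$

and so $\|\mathcal G\|\le2^{j_0}$.

Let $v_0$ be a unit eigenvector of $\Pi_{j_0}\mathcal B\,\Pi_{j_0}$ supported on $U$, with eigenvalue $\lambda\neq0$. Put $v_i=\Pi_{j_0-i}\mathcal Bv_{i-1}$, so that $v_{j_0}=\mathcal G^*v_0$. The supports increase with $i$. Therefore $\|v_1\|\ge|\lambda|$, and

$$\|v_i\|^2=\langle v_i,\mathcal Bv_{i-1}\rangle=\langle\mathcal Bv_i,v_{i-1}\rangle=\langle v_{i+1},v_{i-1}\rangle\le\|v_{i+1}\|\,\|v_{i-1}\|.$$

The ratios $\|v_{i+1}\|/\|v_i\|$ are thus nondecreasing, which gives $|\lambda|^{j_0}\le\|v_{j_0}\|\le2^{j_0}$. So $|\lambda|\le2$, proving the claim.

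If the first part of (6) also holds, stop. Otherwise, in some run of some length $j$, the set $\{u:|y_j(u)|>\theta\}$ has volume at least $c_1\operatorname{vol}(V)/j_0^2$. Let $z'$ be the sign of $y_j$ on this set and zero elsewhere. Let $\xi=\frac12(z'z_{j-1}^\top+z_{j-1}z'^\top)$, whose entries lie in $[-1,1]$. Then

$$\sum_{u,v}(F-Q)_{uv}\xi_{uv}\ge\eta\operatorname{vol}(V),\qquad\eta:=\frac{c_1\gamma\theta}{4j_0^2}=\Theta(\gamma\ell^{-5/2}).$$

Multiply $Q_{uv}$ by $e^{\eta\xi_{uv}}$, renormalize, and repeat the test. By Hoeffding's lemma, the relative entropy of $F/\operatorname{vol}(V)$ with respect to $Q/\operatorname{vol}(V)$ drops by at least $\eta^2/2$. It starts at no more than $2\ln|V|$. So there are $O(\ell^6/\gamma^2)$ tests, each using $O(\ell^3)$ probes.

*Step 2: decomposing $Q$.* Delete from $U$ the vertices with $(Q\mathbf 1)_u>\mu_u/c_1$. They have volume at most $c_1\operatorname{vol}(V)$. We partition the rest into parts $P$ satisfying

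$$L_{Q[P]}(g)\ge\delta\operatorname{Var}_P(g)\quad\text{for all }g,\qquad\delta=\Theta(\ell^{-2}).$$

If a set violates this inequality, Cheeger's sweep cut splits it. The cut has weight at most $\sqrt{2\delta/c_1}$ times the volume of the smaller side. We recurse on both sides. A vertex is on the smaller side $O(\ell)$ times, so for suitable $\delta$ the $Q$-weight of ordered pairs in different parts is at most $c_1\operatorname{vol}(V)$.

Apply (6) to the indicator of each part and to the indicator of their union. This shows that the $F$-weight of these pairs is at most $(c_1+2\gamma)\operatorname{vol}(V)$.

*Step 3: passing from $Q$ to $F$.* We treat all parts with the same probes. Fix a part $P$ and let $e=(F-Q)[P]\mathbf 1$. By (6), $\sum_{u\in P}e_u^2/\mu_u\le\gamma^2\operatorname{vol}(P)$. Estimate $e$ with one probe, and let $P'$ consist of the vertices whose estimate has magnitude at most $\delta\mu_u/4$. Since $\gamma\le\delta/8$,

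$$\operatorname{vol}(P\setminus P')\le64(\gamma/\delta)^2\operatorname{vol}(P).$$

As matrices, $L_{F[P]}=L_{Q[P]}+\operatorname{diag}(e)-(F-Q)[P]$. So every $g$ supported on $P'$ with $\langle g,\mathbf 1\rangle=0$ satisfies $L_{F[P]}(g)\ge\frac\delta2\|g\|^2$.

Let $\mathcal W=\mathbb I-\frac12\Lambda[P]^{-1}L_{F[P]}$. This is a lazy random walk on $P$, reversible with respect to $\mu$. By the last inequality, all eigenvalues of $\mathcal W'=\mathcal W[P']$ except the largest lie in $[0,1-\delta/4]$. Let $\lambda\le1$ be the largest, with unit eigenvector $\chi$. For a suitable $t=O(\ell/\delta)=O(\ell^3)$,

$$\left|\frac{\mathcal W'^{\,t}(u,v)}{\mu_v}-\lambda^t\chi_u\chi_v\right|\le\frac{0.01}{\operatorname{vol}(P)}\qquad(u,v\in P').\tag{7}$$

Let $s_u$ be the probability that the walk from $u$ stays in $P'$ at times $0,\dots,t$. We estimate $s=\mathcal W'^{\,t}\mathbf 1$ with $t$ probes, clipping to $[0,1]$ after each. The error in every coordinate is at most $t\gamma\le1/8$. The cluster $C$ consists of the vertices of $P'$ whose estimate is at least $3/4$.

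By stationarity, $\sum_{u\in P}\mu_u(1-s_u)\le(t+1)\operatorname{vol}(P\setminus P')$. Vertices outside $C$ have $s_u\le7/8$. Therefore

$$\operatorname{vol}(P\setminus C)\le O(\ell^7\gamma^2)\operatorname{vol}(P)\le c_1\operatorname{vol}(P).$$

The unclustered volume is thus at most $3c_1\operatorname{vol}(V)$. The weight outside clusters is at most $(7c_1+2\gamma)\operatorname{vol}(V)$. This proves item 3.

For $u\in C$ we have $s_u\ge\frac12$, so (7) gives $\lambda^t\chi_u\langle\chi,\mathbf 1\rangle\ge0.49$. Also $\lambda^t\langle\chi,\mathbf 1\rangle^2\le\operatorname{vol}(P)$. Hence $\lambda^t\chi_u\chi_v\ge0.24/\operatorname{vol}(P)$ for $u,v\in C$, and by (7), $\mathcal W^t(u,v)\ge0.2\,\mu_v/\operatorname{vol}(P)$. It follows that

$$\frac t2L_{F[P]}(g)\ge\langle g,(\mathbb I-\mathcal W^t)g\rangle=\frac12\sum_{u,v\in P}\mu_u\mathcal W^t(u,v)(g_u-g_v)^2\ge0.1\operatorname{Var}_C(g).$$

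Summing over the parts proves item 1 with $K=5t$.

*Step 4: the forms.* Use one more probe to get an estimate $y$ of $F[C]\mathbf 1$ for every cluster. By (6), the matrix $\operatorname{diag}(y)-Q[C]$ differs from $L_{F[C]}$ by at most $2\gamma\Lambda[C]$. Define $\widetilde L_C(g)$ by evaluating its quadratic form at $g|_C$ minus the $\mu$-mean of $g|_C$. Since $L_{F[C]}$ is invariant under constant shifts, item 2 follows. $\square$

### B.3 Grouping the Landmarks into Homes

From here on, write $\varphi_i=a(x_i)/b$ and $\kappa_i=\Delta(x_i)/b$. By construction, $\|\varphi_i\|_2\le R$ and $\kappa_i\ge\|\varphi_i\|_1+1$. For accuracy we condition on the events of Lemma 10, so that $S_h=\sum_i\varphi_i(h)\in[B/2,3B]$ for all $h\in Z$.

Our target is $M=(D_Z-A^\top\widetilde D^{-1}A)/b$. It is the grounded Laplacian with weights

$$m_{hh'}=\sum_i\frac{\varphi_i(h)\varphi_i(h')}{\kappa_i},\qquad m_{ho}=\sum_i\varphi_i(h)\Big(1-\frac{\|\varphi_i\|_1}{\kappa_i}\Big).$$

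Including the loop $m_{hh}$, the weights at $h$ sum to $S_h$, and individual $i$ contributes $\varphi_i(h)$ to that sum. The quadratic form of $M$ is

$$M(g)=\sum_i\min_{y\in\mathbb R}\Big[\sum_h\varphi_i(h)(g_h-y)^2+(\kappa_i-\|\varphi_i\|_1)\,y^2\Big].\tag{8}$$

For $U\subseteq Z$, let $\varphi_i(U)=\sum_{h\in U}\varphi_i(h)$. Define $M^U$ and $m^U$ by the same formulas, with $\varphi_i$ restricted to $U$ and $\kappa_i$ replaced by $\varphi_i(U)+1$. By (8), $M^U(g)\le M(g)$. The weights $m^U$ at any $h\in U$ still sum to $S_h$.

A *query* specifies coefficients $\xi_{hh'}\in[-1,1]$. It returns $\sum_{h'}m_{hh'}\xi_{hh'}+\mathcal N(0,\sigma^2)$ for every landmark $h$, where $h'$ ranges over the landmarks and $o$. A query may also use $m^U$ in place of $m$. Individual $i$ contributes at most $\varphi_i(h)$ in magnitude to coordinate $h$, so every query has sensitivity at most $2R$. Step 5 of Algorithm 1 accesses the data only through queries.

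Fix $\gamma=c\varepsilon\ell^{-4}$, with $c$ as in Lemma 12. For $C\subseteq Z$, let $g_C$ be the average of $g$ on $C$.

**Lemma 13.** *With $O(\ell^{10}/\gamma^2)$ queries we can, with high probability, partition $Z$ into homes $C$ such that for all $g\in\mathbb R^Z$,*

$$\mathcal T(g):=\sum_C\Big[\sum_{h\in C}(g_h-g_C)^2+\sqrt{|C|}\,g_C^2\Big]\le O(\ell KR/B)\,M(g).$$

*Proof.* Let $U$ be the set of landmarks that have no home yet. Apply Lemma 12 with $V=U$, $F=(m^U_{hh'})_{h,h'\in U}$ and $\mu\equiv3B$. Write $m^U(C,C')$ for the sum of the weights over $C\times C'$.

One further query estimates the boundary weight $m^U(C,U\setminus C)$ of every cluster within $B|C|/100$. Make $C$ a home if its estimate is at most $B|C|/5$. A rejected cluster has boundary weight at least $0.19B|C|$, while all boundary weights sum to at most $0.03B|U|$. At most $|U|/100$ landmarks are unclustered. So more than half of $U$ receives a home, and $O(\ell)$ rounds suffice.

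Let $C$ be a home made in this round. Its boundary weight is at most $B|C|/4$ and its total weight is at least $B|C|/2$. Hence

$$m^U(C,C)+m^U(C,o)\ge B|C|/4.$$

By Cauchy–Schwarz, $\varphi_i(C)\le R\sqrt{|C|}$. Therefore

$$m^U(C,C)=\sum_i\frac{\varphi_i(C)^2}{\varphi_i(U)+1}\le R\sqrt{|C|}\sum_i\frac{\varphi_i(C)}{\varphi_i(U)+1}=R\sqrt{|C|}\;m^U(C,o).$$

Combining the two inequalities gives

$$m^U(C,o)\ge\frac{B\sqrt{|C|}}{8R}.\tag{9}$$

Since $m^U_{ho}\le3B$, we also have

$$m^U(C,o)\,g_C^2\le2\sum_{h\in C}m^U_{ho}\,g_h^2+2\operatorname{Var}_C(g).$$

Here $\operatorname{Var}_C(g)=3B\sum_{h\in C}(g_h-g_C)^2$. Over the homes of one round, these variances sum to at most $KM(g)$, and the terms $m^U_{ho}g_h^2$ sum to at most $M(g)$. By (9), the round contributes $O(KR/B)\,M(g)$ to $\mathcal T(g)$. Summing over the rounds completes the proof. $\square$

### B.4 Learning the Landmark Graph

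**Lemma 14.** *With $q=O(\ell^{18}/\varepsilon^2)$ queries and polynomial time, we can compute $\widetilde D_Z$ and a grounded graph $\mathcal H$ with $O(|Z|/\varepsilon^2)$ edges such that, with high probability, $\widetilde D_Z\approx_{O(\varepsilon)}D_Z$ and $L_{\mathcal H}\approx_{O(\varepsilon)}bM$.*

*Proof.* One query estimates every $S_h$ within $O(\sigma\sqrt\ell)\le\varepsilon B$. Multiplying by $b$ gives $\widetilde D_Z$.

*Moving the ends of edges.* Build the homes by Lemma 13. Form a tree in which the parent of a landmark is its home and the parent of a home is $o$. Put $\omega_h=1$ for a landmark and $\omega_C=\sqrt{|C|}$ for a home. Extend $g\in\mathbb R^Z$ to the tree by the averages $g_C$ and by $g_o=0$. Then

$$\mathcal T(g)=\sum_{u\ne o}\omega_u\,(g_u-g_{\mathrm{parent}(u)})^2.$$

Treat every pair of distinct elements of $Z\cup\{o\}$ as an edge, even if its weight is zero. Each end of an edge has a *position* in the tree. It starts at the corresponding endpoint and may be moved upward. An edge may also be *recorded*, after which it does not move. An edge is *live* if it is unrecorded and its ends are at two distinct positions other than $o$. Positions and recorded status will depend only on earlier answers.

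Given coefficients in $[-1,1]$ for the ends, two queries estimate the weighted sum of the ends at every position $u\ne o$. The first handles ends located at landmarks. The second handles ends located at homes: for a home $C$, we add the answers of all $h\in C$. The noise at $u$ is $\mathcal N(0,\sigma^2\omega_u^2)$, independently over positions.

Let $B_0$ be a large multiple of $\sigma\ell/\gamma$. With high probability, every such noise is at most $\gamma B_0\omega_u$.

*One round.* Perform the following steps.

1. Estimate the weight of the live ends at each landmark. If the estimate is below $B_0$, move these ends to the home.
2. Then estimate the weight of the live ends at each home $C$. If the estimate is below $B_0\omega_C$, move these ends to $o$.
3. Let $V$ be the set of positions whose estimate reached the threshold, and let $\mu_u$ be twice the estimate. Let $F_{uv}$ be the weight of the live edges between positions $u$ and $v$. If $V\neq\emptyset$, apply Lemma 12. For each cluster, record the live edges inside it and store its form $\widetilde L_C$.

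After the first two steps, every live edge has both ends in $V$. Also $F\mathbf 1\le\mu$ and $\mu_u\ge2B_0\omega_u$, so Lemma 12 applies.

Each estimate that reaches its threshold is at most twice the true value, and each end is counted at no more than one position of $V$. So $\operatorname{vol}(V)$ is at most eight times the live weight at the start of the round. By item 3 of Lemma 12, the live weight at least halves. It is initially at most $3B|Z|$. Once it falls below $B_0/2$, no position reaches its threshold. Hence no live edge remains after $J=O(\ell)$ rounds.

*Edges to the ground.* Finally, apply the first two steps to the unrecorded edges with exactly one end at $o$, using their other ends. When the estimate $y$ at a position $u$ reaches its threshold, record these edges and store the form $y\,g_u^2$. This form has relative error $O(\gamma)$. Afterwards, every unrecorded edge has both ends at the same position. Let $\widetilde M(g)$ be the sum of all stored forms.

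*Error from moving.* At any time, let $M'(g)=\sum_em_e(g_{u_e}-g_{v_e})^2$, where $u_e,v_e$ are the current positions of the ends of $e$. The two ends make at most four moves in total. The total weight ever moved out of a position $u$ is at most $2(J+1)B_0\omega_u$. By the triangle inequality in $\ell_2(m)$, Cauchy–Schwarz, and Lemma 13,

$$\Big(\sqrt{M'(g)}-\sqrt{M(g)}\Big)^2\le8(J+1)B_0\,\mathcal T(g)\le O\Big(\frac{\sigma\ell^{10.5}}{\varepsilon B}\Big)M(g)\le\varepsilon^2M(g).\tag{10}$$

*Error from recording.* By items 1 and 2 of Lemma 12, the forms stored in one round have total error at most

$$2\gamma K\,L_F(g)\le2\gamma K\,M'(g)\le8\gamma K\,M(g).$$

The total over all rounds and the final step is $O(\gamma KJ)M(g)=O(\varepsilon)M(g)$. Together with (10), this gives $\widetilde M\approx_{O(\varepsilon)}M$.

*Returning to a graph.* As in [3], solve a semidefinite program to find a grounded Laplacian with nonnegative weights that is within $e^{\pm O(\varepsilon)}$ of $\widetilde M$. The matrix $M$ shows that one exists. Sparsify this graph by [4], which leaves $O(|Z|/\varepsilon^2)$ edges and loses a factor $e^{\pm\varepsilon}$. Multiplying its weights by $b$ gives $\mathcal H$.

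The number of queries is $O(\ell^{10}/\gamma^2)=O(\ell^{18}/\varepsilon^2)$. $\square$

The procedure stops and outputs the empty release if it would exceed its bounds on rounds or queries, would use an illegal coefficient, or meets an infeasible program. These decisions depend only on earlier outputs.

### B.5 Privacy Proof of Algorithm 1

**Lemma 15.** *Algorithm 1 is $(\alpha,\beta)$-differentially private.*

*Proof.* Let $X'$ be obtained from $X$ by replacing $x$ with $x'$. Run Step 2 on both inputs with the same Poisson process. Let $Y$ be the set of its points with $S_h\ge1$ under $X$. Replacing one entry changes $S_h$ by at most one, so $Y$ contains every point that either run considers. By Lemma 10, with high probability

$$|Y|=O(n^2\ell),\qquad\sum_{h\in Y}\varphi_x(h)^2\le R^2,\qquad\sum_{h\in Y}\varphi_{x'}(h)^2\le R^2.$$

Fix a realization of the process with these properties.

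Consider the variant of Step 2 that applies the noisy test to all of $Y$, without the restriction $S_h\in[B/2,3B]$. It post-processes a Gaussian perturbation of $(S_h,T_h)_{h\in Y}$. This vector changes by at most $3R$ between $X$ and $X'$. By Fact 8, the variant satisfies the $(\alpha/3,\beta/6)$ privacy inequality for this pair.

On either input, the variant differs from Step 2 only if some $h\in Y$ has $|\widehat S_h-S_h|\ge B/2$. This has probability at most $2|Y|e^{-B^2/(8\sigma^2)}$, which is negligible. Averaging over the Poisson process shows that $Z$ is $(\alpha/3,\beta/3)$-differentially private.

Step 3 does not use the data. Step 4 releases a vector of sensitivity at most $2$. Given these outputs, $\varphi_i$ and $\kappa_i$ depend only on $x_i$, and $\|\varphi_i\|_2\le R$ holds for every input. So Step 5 makes at most $q$ queries of sensitivity at most $2R$.

Our $\sigma$ is a large multiple of $R\sqrt{q\ell}/\alpha$. By Fact 8, Steps 4 and 5 are each $(\alpha/3,\beta/3)$-differentially private. Composition completes the proof. $\square$

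### B.6 Finishing the Proof of Theorem 3

Privacy is Lemma 15. Lemmas 11 and 14 give the three conditions of Definition 2 and the bound on the number of edges. Lemma 10 bounds $|Z|$. The parameter choices give $w=O(\ell^{22}/(\alpha\varepsilon^6))$.

It remains to implement Step 2. By the proof of Lemma 10, only the region $\tau^2\le n\sum_i\psi_{x_i}(z)^2$ matters, and it has intensity exactly $n^2$. Draw a Poisson number of points with mean $n^2$. For each, choose $i$ uniformly, sample $z$ from $\psi_{x_i}^2\nu$, and choose $\tau^2$ uniformly in $[0,n\sum_j\psi_{x_j}(z)^2]$. This generates the process on that region. All other steps take time polynomial in $n$, $\ell$, $|Z|$ and the cost of the kernel operations. $\square$

## C Missing Proofs of Sections 4 and 5

Write $L_1=\widetilde D-AD_Z^{-1}A^\top$ and $L_2=D_Z-A^\top\widetilde D^{-1}A$.

**Proof of Theorem 4.** Since $L_1\approx_\varepsilon L_w$ is positive definite, so is $L_2$. The Woodbury identity gives

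$$L_1^{-1}=\widetilde D^{-1}+\widetilde D^{-1}AL_2^{-1}A^\top\widetilde D^{-1}.$$

Replacing $L_2$ by $L_{\mathcal H}$ turns the right side into $\widetilde G$. Hence $\widetilde G\approx_\varepsilon L_1^{-1}\approx_\varepsilon L_w^{-1}$. Evaluating at $e_i-e_j$ gives the second claim. $\square$

**Proof of Theorem 5.** Let $E=\widetilde D^{-1/2}AD_Z^{-1/2}$. By Definition 2 and the min-max principle, the eigenvalues of $\mathbb I-EE^\top$ are within $e^{\pm2\varepsilon}$ of the $\lambda_j$. Likewise, those of $\mathbb I-E^\top E$ are within $e^{\pm2\varepsilon}$ of the $\widetilde\lambda_j$. Both matrices are at most $\mathbb I$, and they have the same eigenvalues below $1$. This proves item 1.

Let $j\le r$. Item 1 gives $\widetilde\lambda_j\le e^{4\varepsilon}\lambda_j<1$. Take a nonzero $g\in\operatorname{span}(g_1,\dots,g_j)$ and put $u=D_Z^{1/2}g$. Then

$$1-\frac{\|Eu\|^2}{\|u\|^2}\le e^{2\varepsilon}\widetilde\lambda_j\le e^{6\varepsilon}\lambda_j<1.$$

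So $Eu\ne0$, and the lifted vector $f=\widetilde D^{-1}Ag=\widetilde D^{-1/2}Eu$ is nonzero. By Cauchy–Schwarz, $\|E^\top Eu\|/\|Eu\|\ge\|Eu\|/\|u\|$. Therefore

$$\frac{f^\top L_wf}{f^\top D_wf}\le e^{2\varepsilon}\Big(1-\frac{\|E^\top Eu\|^2}{\|Eu\|^2}\Big)\le e^{8\varepsilon}\lambda_j.$$

The lifted space thus has dimension $r$. By the min-max principle, the $j$-th eigenvalue of the problem restricted to it is at most $e^{8\varepsilon}\lambda_j$. The cost is the sum of these eigenvalues. $\square$

**Proof of Theorem 6.** Among vectors with a given restriction to $I$, the form $f^\top\widetilde G^{-1}f$ is minimized by a combination of the columns of $\widetilde G$ indexed by $I$. So the stated $f$ minimizes $f^\top\widetilde G^{-1}f+\operatorname{loss}(f|_I)$. By Theorem 4, this objective is everywhere within $e^{\pm2\varepsilon}$ of the true one. $\square$

**Proof of Theorem 7.** For item 1, let $j=\lfloor4\varepsilon(w+2)\rfloor+2$, so that $j\le4\varepsilon w+6$. We may assume $j<n$. Let $X$ have $x_1=0$ and all other points so far away that $D_{11}\le2$. Obtain $X'$ by moving $j$ of the other points to $0$.

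Accuracy requires $\Delta(0)\le e^\varepsilon(w+2)$ on $X$ and $\Delta(0)\ge e^{-\varepsilon}(w+j+1)$ on $X'$. These events are disjoint because $e^{2\varepsilon}-1\le4\varepsilon$. Group privacy gives $1-\beta\le e^{j\alpha}\beta(1+1/\alpha)$. Hence $j\ge\alpha^{-1}\ln(\alpha/(4\beta))$.

For item 2, we use the following bound of [7]. Suppose a $(1,o(1/N))$-differentially private algorithm estimates all column means of an $N\times m$ binary matrix within $1/3$, with probability at least $2/3$. Then $N=\widetilde\Omega(\sqrt m)$.

Let $m=\lfloor n/2\rfloor$ and $N=\lceil w\rceil+1$. We may assume $N\le n/2$. Include the $m$ fixed points $0.9e_j$, which are pairwise nonadjacent. Encode each row of the matrix as a point of $\{\pm\sqrt{0.19/m}\}^m$, with a positive sign for each $1$. Place all remaining points far away.

The squared distance from an encoded row to $0.9e_j$ is $1\mp1.8\sqrt{0.19/m}$. So the two are adjacent exactly when the row has a $1$ in column $j$, and the edge then has a known weight of at least $1/e$. The degree of $0.9e_j$ therefore determines the mean of column $j$.

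Accuracy gives this degree within $2\varepsilon(1+N+w)\le4\varepsilon N$. Every column mean is then known within $4e\varepsilon<1/3$. Thus $N=\widetilde\Omega(\sqrt n)$, and the claim follows. $\square$
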